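# The Price of Many Objectives in High-Dimensional Pareto Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluation in multi-objective optimization reports every objective, so it can serve many trade-offs at once. We determine how far this sharing goes in high dimension. The $m$ objectives are independent Gaussian processes on the unit ball of $\mathbb R^d$, $d\to\infty$, with a common squared exponential kernel of fixed length-scale $\ell$. The task is to return an $\epsilon$-accurate Pareto set of at most $e^{\sqrt d}$ designs, where $\epsilon=\eta\sqrt d$ is a fixed fraction of the range of an objective.

We give a variational formula for thresholds $\eta_0\ge\eta_1\ge\cdots$ such that the optimal number of evaluations is $\Theta(d\,m^L)$ whenever $\eta_L<\eta<\eta_{L-1}$. This holds for $m$ above a constant and at most $d^{1/(5L+5)}$. The upper bound tolerates noise, and the lower bound covers all adaptive algorithms, even without noise.

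For $\theta=\ell^{-2}<1$, the thresholds are governed by the size of a Poisson Galton–Watson tree, and $L\sim\log(1/\eta)/(\theta-1-\log\theta)$ as $\eta\to0$. In contrast, every correct answer contains $\Omega(m^k)$ designs for each integer $k<\theta/\eta^2$.

**Keywords:** multi-objective optimization, active learning, Pareto optimality, Gaussian processes, query lower bounds

## 1. Introduction

Design problems in engineering often have many parameters and several competing goals, and testing one candidate is expensive. The $\epsilon$-PAL algorithm of Zuluaga, Krause and Püschel (2016) addresses such problems with Gaussian process (GP) models. It returns an $\epsilon$-accurate Pareto set, which offers every possible trade-off up to a tolerance $\epsilon$.

The approach rests on two ideas. An evaluation made for one trade-off also informs the others, and a design can be recommended without ever being evaluated. The authors report substantial savings over the scalarization method ParEGO. Their theory bounds the number of evaluations through the maximum information gain, which measures the cost of learning all objectives everywhere. It therefore leaves open what the two ideas can actually save.

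We answer this question for high-dimensional design spaces. As in their experiments, the kernel is the squared exponential and $\epsilon$ is a fixed percentage of the range of each objective.

Suppose that the length-scale exceeds the radius of the design space. One objective can then be optimized with $O(d)$ evaluations, and there are three natural guesses for $m$ objectives. Perfect sharing would keep the cost at $O(d)$. One search per objective would cost $O(dm)$. One search per design in the answer would cost $d\,m^{\Theta(1/\eta^2)}$.

All three guesses are wrong at small tolerances. As long as $m$ is at most a small power of $d$, the optimal cost is $\Theta(d\,m^L)$ for an integer $L$ that grows logarithmically in $1/\eta$. The reason is that a Pareto-optimal design is approximately a sum of orthogonal directions indexed by rooted trees whose vertices are labeled by objectives. Different trade-offs reuse the same directions with different coefficients. The directions whose trees carry $L$ distinct labels below the root cost $d\,m^L$ evaluations in total, and we prove that no algorithm has a cheaper substitute for them.

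### 1.1 Main Contributions

All statements concern independent GP objectives with a common squared exponential kernel, fixed $\eta$, $d\to\infty$, and $m$ above a constant.

- We define thresholds $\eta_L$ and give a polynomial-time algorithm that reaches every tolerance $\eta>\eta_L$ with $O(d\,m^L)$ noisy evaluations, for $m$ polynomial in $d$.
- We prove that every algorithm returning at most $e^{\sqrt d}$ designs needs $\Omega(d\,m^L)$ evaluations if $\eta<\eta_{L-1}$ and $m^{L+1}\le d^{1/5}$. The proof gives a normal form for the GP posterior mean under arbitrary adaptive sampling in this range.
- We estimate the exponent. It is logarithmic in $1/\eta$, with an explicit constant, for $\ell>1$, and polynomial in $1/\eta$ at $\ell=1$.
- For $\ell>1$, small $\eta$ and suitable $m$, we deduce a polynomial separation between methods that predict designs and methods that return only evaluated designs. Its degree is unbounded as $\eta\to0$.

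### 1.2 Organization

Section 2 states the problem and Section 3 describes the algorithm. Section 4 gives the results and outlines their proofs. Sections 5 and 6 discuss limitations and earlier work, and Section 7 concludes. The Appendix contains the proofs.

## 2. Background and Problem Statement

### 2.1 $\epsilon$-Pareto Optimality

The design space $E$ is the Euclidean unit ball of $\mathbb R^d$. The objectives $\boldsymbol f=(f_1,\dots,f_m)$ are all to be maximized. We use the notion of Zuluaga et al. (2016), with the same tolerance in every objective.

**Definition 1 ($\epsilon$-accurate Pareto set).** A set $\hat P\subseteq E$ is $\epsilon$-accurate if

1. for every $x\in E$, some $\hat x\in\hat P$ satisfies $f_i(\hat x)+\epsilon\ge f_i(x)$ for all $i$;
2. there are no $\hat x\in\hat P$ and $x\in E$ with $f_i(x)>f_i(\hat x)+\epsilon$ for all $i$.

A *$k$-tuple* is a sequence $I=(i_1,\dots,i_k)$ of distinct elements of $[m]=\{1,\dots,m\}$. We write $\boldsymbol f_I=(f_{i_1},\dots,f_{i_k})$ and also regard $I$ as a set. Euclidean norms are written $|\cdot|$, and $\preceq$ is the positive semidefinite order.

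### 2.2 Gaussian Processes

The $f_i$ are independent centered GPs with covariance $\exp(-\theta|x-x'|^2/2)$, where $\theta=\ell^{-2}$ is fixed. Expanding the exponential gives the representation

$$f_i(x)=e^{-\theta|x|^2/2}H_i(x),\qquad H_i(x)=\sum_{j\ge0}\sqrt{a_j}\,\langle G_{i,j},x^{\otimes j}\rangle,\qquad a_j=\frac{\theta^j}{j!}.\tag{1}$$

Here the $G_{i,j}$ are independent standard Gaussian vectors in the spaces of symmetric $j$-tensors.

On each centered sphere, $f_i$ is a spherical mixed $p$-spin model. Its expected maximum divided by $\sqrt d$ therefore converges (Chen and Sen, 2017; Jagannath and Tobasco, 2017). Since $f_i$ is $O(\sqrt d)$-Lipschitz by Lemma 1(a), a grid of radii shows that

$$\rho=\lim_{d\to\infty}d^{-1/2}\,\mathbb E\max_{x\in E}f_1(x)$$

exists. The range of each objective is thus $(2\rho+o(1))\sqrt d$. For $\theta\le1$ we prove directly that $\rho=\sqrt\theta$.

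### 2.3 Problem Statement

Evaluating $x$ returns $\boldsymbol f(x)$ plus independent $N(0,\sigma^2\mathrm{Id})$ noise, with $\sigma\ge0$ fixed. An algorithm makes at most $n$ evaluations. It may be adaptive, randomized and computationally unbounded. It *succeeds* if it returns an $\eta\sqrt d$-accurate Pareto set of at most $e^{\sqrt d}$ designs. Probabilities refer to the prior, the noise and the algorithm.

Some bound on the size of the answer is necessary. For large $m$, a fine net of the entire ball satisfies Definition 1 with high probability and requires no evaluation.

## 3. The Algorithm

### 3.1 Trees and Their Values

**Definition 2 (Tree).** Trees are the finite objects generated by two rules. Each element of a fixed countably infinite set of *seeds* is a tree. If $a$ is a label and $\mu$ is a finite, possibly empty, multiset of trees, then $(a,\mu)$ is a tree with root label $a$ and children $\mu$.

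Seeds carry no label. A tree is *$L$-admissible* if at most $L$ distinct labels occur on its vertices other than the root.

Write $\mu(U)$ for the multiplicity of $U$ in $\mu$, and put

$$|\mu|=\sum_U\mu(U),\qquad \mu!=\prod_U\mu(U)!,\qquad z^\mu=\prod_Uz_U^{\mu(U)},\qquad \kappa_\mu=\sqrt{\theta^{|\mu|+1}/\mu!}.$$

A *weighting* is a finitely supported function $q\ge0$ on trees with total mass $\|q\|_1\le1$. Let $\mathrm{Poi}_{\theta q}$ be the law of the multiset whose multiplicities are independent Poisson variables with means $\theta q(U)$. With $z=\sqrt q$, the *value* of $q$ for label $a$ is

$$v_a(q)=\sqrt\theta\sum_\mu\sqrt{q(a,\mu)\,\mathrm{Poi}_{\theta q}(\mu)}=e^{-\theta|z|^2/2}\sum_\mu\kappa_\mu\,z_{(a,\mu)}\,z^\mu.\tag{2}$$

**Definition 3 (Thresholds).** Let $\mathcal Q_{k,L}$ be the set of weightings supported on $L$-admissible trees with labels in $[k]$. Set $\eta_{-1}=\rho$ and, for $L\ge0$,

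$$\eta_L=\sup_{k\ge1}\ \sup_{y\in\mathbb R_+^k,\ |y|\le\rho}\ \inf_{q\in\mathcal Q_{k,L}}\ \max_{a\le k}\,\big(y_a-v_a(q)\big).\tag{3}$$

The sequence is nonincreasing and depends only on $\theta$.

### 3.2 Planning

Given $\eta>\eta_L$, choose $\gamma\in(0,\eta/2)$ with $\eta_L+4\gamma<\eta$, and an integer $k>(\rho+\gamma)^2/(\eta-\gamma)^2$. Take a finite $\gamma$-net of $\{y\in\mathbb R^k_+:|y|\le\rho\}$. For each net point $y$, choose $q\in\mathcal Q_{k,L}$ with $v_a(q)\ge y_a-\eta_L-\gamma$ for all $a$.

Let $\mathcal Q$ be the resulting finite family. Let $\mathcal T_0$ consist of the trees in their supports and all descendants of those trees. Neither depends on $d$ or $m$. For a $k$-tuple $I$, let $T(I)$ be the tree $T$ with each label $a$ replaced by $i_a$.

### 3.3 Sampling

Given unit vectors $x_U$ for $U\in\mu$, define

$$D_i(\mu;x)=\text{the coefficient of }z^\mu\text{ in }\nabla H_i\Big(\sum_Uz_Ux_U\Big).$$

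For any constant $\gamma_0>0$, $O(d)$ evaluations estimate this vector to within $\gamma_0\sqrt d$ (Lemma 2). The evaluation points depend on $\mu$ but not on $i$, so one batch serves all $m$ root labels.

### 3.4 Covering the Pareto Front

**Algorithm 1**

1. Let $\mathcal T=\{T(I):T\in\mathcal T_0,\ I\text{ a }k\text{-tuple}\}$. Assign distinct coordinate vectors $x_T$ to its seeds.
2. Process the multisets $\mu$ that form the children of some tree in $\mathcal T$, in order of increasing total number of vertices:
   - estimate $D_i(\mu;x)$ for all $i$ from one batch of evaluations;
   - for each $T=(i,\mu)\in\mathcal T$, project the estimate orthogonally to the vectors of all proper descendants of $T$, and normalize it to obtain $x_T$.
3. For every $q\in\mathcal Q$ and every $k$-tuple $I$, return $x(q,I)=\sum_T\sqrt{q(T)}\,x_{T(I)}$, rescaled to unit norm if it lies outside $E$.

If a projection vanishes, any unit vector may be used.

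### 3.5 Analysis of Execution Time

There are finitely many shapes of $\mu$, each with at most $L$ distinct labels. Hence there are $O(m^L)$ batches and $O(d\,m^L)$ evaluations. Computing the $O(m^{L+1})$ vectors $x_T$ takes $O(d^2m^{L+1})$ operations. Each of the $O(m^k)$ returned designs then takes $O(d)$ operations and can be generated on demand.

## 4. Correctness and Sample Complexity

**Theorem 1.** *Fix $\theta>0$, $\sigma\ge0$, $\eta>0$ and an integer $L\ge0$. There are constants $m_0,c,C>0$ such that the following hold for the problem of Section 2.3, as $d\to\infty$ with $m=m(d)\ge m_0$.*

*(a) If $\eta>\eta_L$ and $m$ is at most polynomial in $d$, then Algorithm 1 uses at most $C\,d\,m^L$ evaluations and succeeds with probability tending to one.*

*(b) If $\eta<\eta_{L-1}$ and $m^{L+1}\le d^{1/5}$, then every algorithm with at most $c\,d\,m^L$ evaluations succeeds with probability tending to zero.*

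In particular, for $\eta_L<\eta<\eta_{L-1}$ and $m_0\le m\le d^{1/(5L+5)}$, the sample complexity is $\Theta(d\,m^L)$.

### 4.1 Proof Outline

For part (a), Gaussian conditioning shows that the vectors $x_{T(I)}$ are nearly orthonormal and that $x(q,I)$ has objective values close to $\sqrt d\,v_a(q)$ (Lemmas 1 to 3).

Part (b) must handle algorithms that use neither gradients nor trees. It has three steps.

1. **Normal form (Lemmas 4 and 5).** After any adaptive sampling within the budget, the posterior mean of $H_i$ is uniformly close to $\sqrt d\,\langle x,\Gamma_i\Psi(x)\rangle$, where $\Psi(x)$ lists tensor powers of $x$. The maps $\Gamma_i$ jointly form a contraction and are strictly triangular. They are all controlled by one operator of trace $O(1+n/d)$.
2. **Trees (Lemma 6).** Any such family of maps embeds isometrically into the space spanned by trees. There the posterior mean becomes the polynomial in (2).
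3. **Counting labels (Lemma 7).** A tree has boundedly many labels near its root. It is therefore unlikely that $L$ of them lie in a random tuple: the probability is $O(m^{-L})$. When $n\ll d\,m^L$, the trace bound shows that such trees contribute almost nothing. A pigeonhole argument removes labels far from the root and leaves a weighting in $\mathcal Q_{k,L-1}$.

### 4.2 Explicit Bounds

For $\theta\le1$, let $t_L$ be the probability that a Galton–Watson tree with Poisson($\theta$) offspring has more than $L+1$ vertices. Its size has the Borel distribution, so

$$t_L=\sum_{r\ge L+2}\frac{e^{-\theta r}(\theta r)^{r-1}}{r!}.$$

Put $s_L=\sum_{r=0}^{L+1}\theta^{r/2}$.

**Theorem 2.** *If $\theta\le1$, then $\rho=\sqrt\theta$ and $\eta_0=\sqrt\theta\,(1-e^{-\theta/2})$. Moreover, for all $L\ge0$,*

$$\frac{t_L}{4(L+1)s_L^2}\ \le\ \frac{\eta_L}{\sqrt\theta}\ \le\ t_L .$$

**Corollary 1.** *Let $\theta\le1$, and let $\eta\in(0,\sqrt\theta)$ differ from all thresholds. There is an integer $L=L(\eta)$ such that the sample complexity is $\Theta(d\,m^L)$ for $m_0\le m\le d^{1/(5L+5)}$. If $\theta<1$, then as $\eta\to0$,*

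$$L(\eta)=\frac{\log(1/\eta)}{\theta-1-\log\theta}+O\big(\log\log(1/\eta)\big).$$

*If $\theta=1$, then $L(\eta)=\Omega(\eta^{-2/7})$ and $L(\eta)=O(\eta^{-2})$.*

The answer itself is far larger than $m^L$ when $\theta<1$ and $\eta$ is small.

**Proposition 1.** *Fix a positive integer $k<\rho^2/\eta^2$. If $m$ exceeds a constant and is at most polynomial in $d$, then with probability tending to one every $\eta\sqrt d$-accurate Pareto set has $\Omega(m^k)$ elements.*

For example, take $\ell=2$ and a tolerance of 2% of the range, so that $\eta/\rho=0.04$. Every answer has $\Omega(m^{624})$ designs. Since $t_2<0.026$, an answer can be found with $O(dm^2)$ evaluations.

## 5. Discussion

### 5.1 Predicted versus Evaluated Designs

Let $\theta<1$, $L=L(\eta)$ and $m=\lfloor d^{1/(5L+5)}\rfloor$. Algorithm 1 uses $O(d^{6/5})$ evaluations. By Proposition 1, a method that returns only evaluated designs needs $\Omega(d^{k/(5L+5)})$ evaluations for every integer $k<\theta/\eta^2$. This exponent is unbounded as $\eta\to0$. The separation applies to scalarization and evolutionary methods that report their archive of evaluated points, whatever their sampling rule.

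### 5.2 Continuous versus Finite Design Spaces

The results also hold when $E$ is replaced by a finite $d^{-2}$-net of the ball. By Lemma 1(a), rounding to the net changes objective values by $O(d^{-3/2})$. This affects neither the front nor the estimates of Lemma 2 at the scale considered.

### 5.3 Limitations

The results are asymptotic, and the constants depend strongly on $\eta$. We make no claim at the thresholds themselves, and we do not claim that $\epsilon$-PAL attains the optimal rate. For $\theta>1$, Theorem 1 holds, but we do not evaluate the thresholds. It identifies the exponent only for $\eta>\lim_L\eta_L$.

Some upper limit on $m$ is needed in Theorem 1(b) when $L\ge1$. With polynomially many evaluations in $d$, one can estimate all Taylor coefficients up to any fixed order, for all objectives at once. We have not optimized the power $1/5$.

## 6. Related Work

### 6.1 Pareto Active Learning

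The closest work is PAL and $\epsilon$-PAL (Zuluaga et al., 2013, 2016), with extensions to continuous domains (Nika et al., 2025) and to ordering cones (Korkmaz et al., 2024). Their information-type bounds guarantee termination once $\sqrt{\beta_n\gamma_n/n}$ is of order $\epsilon$. Here $\gamma_n$ is the maximum information gain and $\beta_n$ is a confidence parameter, which is at least of order $d$ on our domain.

For $n\le d^2$, nearly orthogonal unit vectors have a kernel matrix bounded below by a constant, so $\gamma_n=\Omega(mn)$. For large $m$, these bounds therefore certify nothing below $d^2$ evaluations. The metric-dimension bound of Nika et al. has an exponent that grows with $d$.

Auer et al. (2016) and Kone et al. (2023) give gap-dependent bounds for finitely many unrelated arms, including for sparse covers. That model has no prediction from one design to another.

### 6.2 Scalarization and Many Objectives

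ParEGO (Knowles, 2006) evaluates one design for each sampled scalarization. Lin et al. (2022) learn a map from preferences to designs, and step 3 of Algorithm 1 is a map of this kind. Jiang et al. (2026) ask whether the entire front should be pursued when there are many objectives. We know of no earlier matching bounds on the cost of doing so in high dimension.

### 6.3 Single-Objective Optimization in High Dimension

Benning and Döring (2026) show that gradient span algorithms behave deterministically on isotropic GPs as $d\to\infty$. Spin glasses can be optimized by orthogonal steps (Subag, 2021; El Alaoui et al., 2021), and Sellke (2024) treats external fields. Reaching the maximum of one objective by a gradient iteration when $\theta\le1$ belongs to this literature and is not our contribution.

Huang and Sellke (2022) prove hardness for Lipschitz algorithms, and Simchowitz et al. (2018) prove query lower bounds for eigenvector problems. Our lower bound concerns what different objectives can share.

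### 6.4 Techniques

Tree-indexed vectors are familiar from message passing (Bayati et al., 2015; Jones and Pesenti, 2024). Lemma 3 uses the conditioning method of Bolthausen (2014), and Lemma 2 uses the gradient estimator of Flaxman et al. (2005). Lemma 4 combines Maurey's empirical method with sequential covering (Rakhlin et al., 2015). Lemma 5 uses the Rademacher–Menshov dyadic argument. Lemma 6 adapts the isometric dilation of row contractions (Popescu, 1989) from words to trees.

## 7. Conclusions

For independent squared exponential objectives in high dimension, with $m$ at most a small power of $d$, an $\epsilon$-accurate Pareto set costs $\Theta(d\,m^L)$ evaluations between consecutive thresholds. The integer $L$ counts how many objectives must jointly determine where a batch of evaluations is placed. For length-scales above the radius of the domain, $L$ is logarithmic in the inverse tolerance, while the exponent in the size of the answer is at least quadratic.

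## Appendix A. Proofs

Constants $c,C$ never depend on $d$ or $m$. Throughout, $m$ is at most polynomial in $d$.

### A.1 The True Front

**Lemma 1.** *Fix $k$ and $\gamma>0$. With probability $1-o(1)$:*

*(a) For all $i$, all $j\ge1$ and all $x_1,\dots,x_j\in E$, we have $|\langle G_{i,j},x_1\otimes\dots\otimes x_j\rangle|\le3\sqrt{jd}$. Also $|G_{i,0}|\le d^{1/4}$.*

*(b) For every $k$-tuple $I$, $\max_x|\boldsymbol f_I(x)|\le(\rho+\gamma)\sqrt d$. Moreover, every $y\in\mathbb R^k$ with $|y|=\rho$ is within $\gamma$ of $\boldsymbol f_I(x)/\sqrt d$ for some $x\in E$.*

**Proof.** On the unit sphere, $|x^{\otimes j}-x'^{\otimes j}|^2\le j|x-x'|^2$. The Sudakov–Fernique inequality and Gaussian concentration give $\max_{x\in E}|\langle G_{i,j},x^{\otimes j}\rangle|\le3\sqrt{jd}$, except with probability $2e^{-2jd}$. By Banach's theorem, a symmetric multilinear form on a Euclidean space attains its norm on the diagonal. A union bound gives (a).

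For a unit vector $\lambda$, the process $\langle\lambda,\boldsymbol f_I\rangle$ is distributed as $f_1$. Its maximum is within $\gamma'\sqrt d$ of $\rho\sqrt d$, except with probability $e^{-cd}$. A finite net in $\lambda$ and a union bound make this uniform in $\lambda$ and $I$. This bounds $|\boldsymbol f_I|$. At the maximizer for $\lambda=y/\rho$,

$$|\boldsymbol f_I/\sqrt d-y|^2\le(\rho+\gamma')^2-2\rho(\rho-\gamma')+\rho^2=4\rho\gamma'+\gamma'^2 .$$

Take $\gamma'$ small. ∎

On the event in (a), derivatives of $H_i$ of any fixed order have operator norm $O(\sqrt d)$ on $E$. The terms of degree above $J$ in (1) sum to at most $\gamma\sqrt d$ once $J=J(\gamma)$ is large.

### A.2 The Upper Bound

**Lemma 2.** *Fix $\gamma_0>0$ and a bound on $|\mu|$. Condition on objectives satisfying Lemma 1(a), and on the unit vectors $x_U$. Then $O(d)$ evaluations estimate $D_i(\mu;x)$ to within $\gamma_0\sqrt d$ for all $i$, except with probability $O(me^{-d})$.*

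**Proof.** A finite difference in $z$ with a small constant step approximates $D_i(\mu;x)$ to within $\gamma_0\sqrt d/2$. It is a fixed linear combination of gradients at points of norm at most $1/2$. It therefore suffices to estimate one such gradient $\nabla H_i(x)$ to within $\gamma_1\sqrt d$, for a constant $\gamma_1$.

By (1), an evaluation gives a value $\tilde H_i$ of $H_i$ with Gaussian noise of bounded variance. Draw independent uniform unit vectors $u_1,\dots,u_N$ and use

$$\hat g=\frac d{2hN}\sum_{r=1}^N\big(\tilde H_i(x+hu_r)-\tilde H_i(x-hu_r)\big)u_r .$$

By the divergence theorem, $\mathbb E\hat g$ is the average of $\nabla H_i$ over the ball of radius $h$ around $x$. The bias is thus at most $Ch\sqrt d$, and we take $h$ to be a small constant.

The noiseless difference in parentheses is an odd $O(\sqrt d)$-Lipschitz function of $u_r$. By concentration on the sphere it is subgaussian with a constant parameter. So are the noise and $\sqrt d\langle u_r,v\rangle$ for a unit vector $v$. Hence $\langle\hat g,v\rangle/\sqrt d$ is an average of $N$ independent subexponential variables with bounded parameter. Bernstein's inequality and a $1/2$-net of $5^d$ vectors $v$ finish the proof with $N=Cd$. ∎

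**Lemma 3.** *If $\gamma_0$ is small enough, then with probability $1-o(1)$, for all $q\in\mathcal Q$ and all $k$-tuples $I$,*

$$\Big|\frac{f_{i_a}(x(q,I))}{\sqrt d}-v_a(q)\Big|\le\gamma\quad(a\le k),\qquad |f_i(x(q,I))|\le\gamma\sqrt d\quad(i\notin I).$$

**Proof.** Fix $I$. List the trees $T(I)$, $T\in\mathcal T_0$, with seeds first and children before parents. For the analysis, define orthonormal vectors $u_T$ as follows. For seeds, $u_T=x_T$. For $T=(i,\mu)$, let $\zeta_T$ be the projection of $D_i(\mu;u)/\kappa_\mu$ orthogonally to all earlier $u_U$, and set $u_T=\zeta_T/|\zeta_T|$.

Write $H_i(x)=\langle G_i,\Phi(x)\rangle$, where $\Phi(x)=\bigoplus_j\sqrt{a_j}\,x^{\otimes j}$. We have $\langle\Phi(x),\Phi(x')\rangle=e^{\theta\langle x,x'\rangle}$. For any orthonormal family $(u_U)$, the coefficients $\Phi_\nu$ of $z^\nu$ in $\Phi(\sum z_Uu_U)$ are therefore orthogonal, with $|\Phi_\nu|^2=\theta^{|\nu|}/\nu!$.

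For $v$ orthogonal to the earlier vectors, it follows that $\langle\zeta_T,v\rangle=\langle G_i,\phi_T(v)\rangle$ for an isometry $\phi_T$. The tensor $\phi_T(v)$ is a multiple of the symmetrization of $v\otimes\bigotimes_{U\in\mu}u_U$.

The range of $\phi_T$ is orthogonal to that of every earlier $\phi_{T'}$ with $T'=(i,\mu')$. Indeed, $v$ is orthogonal to all factors from $\mu'$, so in the inner product it must pair with the free factor of $\phi_{T'}$. The remaining factors then give zero, because $\mu\ne\mu'$.

Consequently, given the earlier vectors $\zeta$, the vector $\zeta_T$ is standard Gaussian in $d-O(1)$ dimensions. Given all of them, $G_i$ is Gaussian with covariance at most the identity and with mean

$$\sum_{T=(i,\mu)}|\zeta_T|\,\Phi_{\mu+T}/\kappa_\mu .$$

We draw two conclusions, each valid except with probability $e^{-cd}$.

First, for each of the finitely many relabeled vectors $z=\sqrt q$,

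$$H_i\Big(\sum_Tz_Tu_T\Big)=\sqrt d\sum_{T=(i,\mu)}\kappa_\mu z_Tz^\mu+O(\gamma_0\sqrt d).\tag{4}$$

The sum is empty for $i\notin I$.

Second, let $T=(i,\mu)$. The component of $D_i(\mu;u)$ along an earlier $u_U$ is $(\mu(U)+1)\langle G_i,\Phi_{\mu+U}\rangle$. It is $O(\gamma_0\sqrt d)$ unless $\mu+U=\mu'+T'$ for some $T'=(i,\mu')$. Since $U\ne T$, this equality forces $T'\in\mu$ and $U\in\mu'$. Thus $D_i(\mu;u)/\sqrt d$ equals $\kappa_\mu u_T$, plus a bounded combination of vectors of proper descendants of $T$, plus an error $O(\gamma_0)$.

By Lemma 1(a), $D_i(\mu;\cdot)/\sqrt d$ is $O(1)$-Lipschitz. Lemma 2 and induction along the list now give $|x_T-u_T|\le C\gamma_0$. Combine this with (1), (2) and (4), and take a union bound over $I$ and $i$. ∎

**Proof of Theorem 1(a).** Section 3.5 counts the evaluations. Given $x\in E$, let $I$ index the $k$ largest coordinates of $\boldsymbol f(x)/\sqrt d$. By Lemma 1(b), their positive part is within $2\gamma$ of a net point $y$. All other coordinates are at most $(\rho+\gamma)/\sqrt k<\eta-\gamma$.

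Let $q$ be the weighting chosen for $y$. By Lemma 3, the design $x(q,I)$ falls short of $x$ by at most $(\eta_L+4\gamma)\sqrt d$ on $I$, and by at most $\eta\sqrt d$ elsewhere. This is condition 1 of Definition 1.

For condition 2, apply Lemma 1(b) with a tuple length $k'>4(\rho+\gamma)^2/\eta^2$. It shows that no two designs differ by more than $\eta\sqrt d$ in $k'$ objectives. Take $m_0\ge\max(k,k')$. ∎

### A.3 A Normal Form for the Posterior Mean

Fix a degree $J$ and an arbitrary algorithm. Reveal to it in advance its own randomness, the noise, and all $G_{i,j}$ with $j=0$ or $j>J$. From now on, $G_i$ and $\Phi$ contain only the degrees $1,\dots,J$.

The evaluation at $x_t$ reveals $\langle G_i,\Phi(x_t)\rangle$ for all $i$. Gram–Schmidt applied to $\Phi(x_1),\Phi(x_2),\dots$ gives orthogonal vectors $e_t$, each of norm one or zero. They are *predictable*, meaning that $e_t$ is determined before evaluation $t$.

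Given the past, the variables $g_{t,i}=\langle G_i,e_t\rangle$ are independent standard normals. If $e_t=0$, we use auxiliary normals instead. The posterior mean of $\langle G_i,\Phi(x)\rangle$ is

$$\hat H_i(x)=\sum_{t\le n}g_{t,i}\langle e_t,\Phi(x)\rangle .$$

The posterior variance is at most $e^\theta$. A union bound over at most $e^{\sqrt d}$ returned designs and Lemma 1(a) show that, for $J=J(\gamma)$, with probability $1-o(1)$,

$$|H_i(x)-\hat H_i(x)|\le2\gamma\sqrt d\qquad\text{for all }x\in\hat P\text{ and all }i.\tag{5}$$

Put $\Lambda=\exp(\sqrt{\log d})$. This is $d^{o(1)}$ and eventually exceeds every power of $\log d$.

**Lemma 4.** *Let $n\le d^2$, and let each $g_t$ be standard normal given the past. Let $p_t(x)=\langle C_t,x^{\otimes j}\rangle$, with $1\le j\le J$ and predictable symmetric tensors $C_t$. Suppose that surely, for all $x\in E$,*

$$\sum_tp_t(x)^2\le C\log^2d,\qquad\sum_t|\nabla p_t(x)|^2\le\frac{Cd}\Lambda,\qquad\sum_t|C_t|^2\le\frac{Cd^2}\Lambda .$$

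*Then $\sup_{x\in E}|\sum_tg_tp_t(x)|=O(\sqrt d/\log d)$, except with probability $O(e^{-\sqrt d})$.*

**Proof.** Let $h=\log^5d/\sqrt d$. Round each coordinate of $x$ to an adjacent point of $h\mathbb Z$, independently and without bias. Let $Y^1,\dots,Y^j$ be independent such roundings, and set $\hat p_t(Y)=\langle C_t,Y^1\otimes\dots\otimes Y^j\rangle$.

Each $Y^a-x$ is centered with covariance at most $h^2\mathrm{Id}$. Expanding in these errors gives uncorrelated terms, so

$$\mathbb E_Y\sum_t(\hat p_t(Y)-p_t(x))^2\le Ch^2\sum_t|\nabla p_t(x)|^2+Ch^4\sum_t|C_t|^2=o(\Lambda^{-1/2}).$$

Also $\mathbb E\|Y^a\|_1=\|x\|_1\le\sqrt d$.

Let $\mathcal Y$ be the set of sequences of $j$ grid vectors, each of $\ell_1$-norm at most $4j\sqrt d$. There are at most $(2d+1)^N$ integer vectors of $\ell_1$-norm at most $N$, so $\log|\mathcal Y|\le Cd/\log^4d$. By Markov's inequality, for every realization of the data and every $x$, some $Y\in\mathcal Y$ satisfies

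$$\sum_t(\hat p_t(Y)-p_t(x))^2\le\Lambda^{-1/2}.$$

For any predictable sequence $b_t$, the exponential supermartingale gives

$$\mathbb P\Big(\Big|\sum_tg_tb_t\Big|\ge\sqrt{2\alpha\beta},\ \ \sum_tb_t^2\le\alpha\Big)\le2e^{-\beta}.$$

We apply this with a union bound to two deterministic families of sequences:

- $b_t=\hat p_t(Y)$ for $Y\in\mathcal Y$, with $\alpha=C\log^2d$ and $\beta=Cd/\log^4d$;
- $b_t=p_t(x)-\hat p_t(Y)$ for $Y\in\mathcal Y$ and $x$ in a $d^{-2}$-net of $E$, with $\alpha=\Lambda^{-1/2}$ and $\beta=Cd\log d$.

This proves the bound on the net. Finally, $\sum g_t^2\le2d^2$ except with exponentially small probability. Then $|\sum g_tC_t|\le Cd^2$, so leaving the net costs $O(1)$. ∎

For a subspace $V\subseteq\mathbb R^d$, let $\mathcal F(V)=\bigoplus_{r=0}^{J-1}V^{\otimes r}$, where $V^{\otimes0}=\mathbb R$. Write $\mathcal F=\mathcal F(\mathbb R^d)$ and

$$\Psi(x)=\sum_{j=1}^J\Psi_j(x),\qquad\Psi_j(x)=\sqrt{ja_j}\,x^{\otimes(j-1)}\in\mathcal F .$$

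On the unit ball, $\Psi$ is bounded and Lipschitz, with constants depending only on $\theta$.

**Lemma 5 (Normal form).** *Let $K=\max(1,n/d)$, and suppose that $mK\le d^{1/5}$. With probability $1-o(1)$ there exist subspaces $\{0\}=V_0\subseteq\dots\subseteq V_{S+1}=\mathbb R^d$, linear maps $\Gamma_i:\mathcal F\to\mathbb R^d$ and an operator $\Theta\succeq0$ on $\mathcal F$ such that:*

*(i) $\hat H_i(x)/\sqrt d=\langle x,\Gamma_i\Psi(x)\rangle+o(1)$, uniformly in $i$ and $x\in E$;*

*(ii) $\sum_i\Gamma_i\Gamma_i^*\preceq\mathrm{Id}$, and for $s\ge1$, each $\Gamma_i^*$ maps $V_s$ into the symmetric tensors in $\mathcal F(V_{s-1})$;*

*(iii) $\Gamma_i^*\Gamma_i\preceq\Theta+o(1)\mathrm{Id}$ for all $i$, and $\operatorname{tr}\Theta\le JK$.*

**Proof.** *Step 1: measurements as matrices.* Let $e_{t,j}$ be the degree-$j$ part of $e_t$. Define $A_t:\mathcal F\to\mathbb R^d$ by

$$\langle v,A_tw\rangle=\sum_j\sqrt j\,\langle e_{t,j},v\otimes w_{j-1}\rangle .$$

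The polynomial $h_{t,j}(x)=\sqrt{a_j}\langle e_{t,j},x^{\otimes j}\rangle$ has gradient $A_t\Psi_j(x)$. We have

$$\|A_t\|_F^2\le J,\qquad\sum_t\langle A_t,X\rangle^2\le J|X|^2\quad(X\in\mathbb R^d\otimes\mathcal F),\qquad\sum_tA_t^*A_t\preceq(d+J)\,\mathrm{Id}.\tag{6}$$

The second bound is Bessel's inequality. The third follows from Bessel's inequality, the symmetry of $e_{t,j}$, and the identity

$$\sum_vj\,|\mathrm{Sym}(v\otimes w_{j-1})|^2=(d+j-1)\,|\mathrm{Sym}\,w_{j-1}|^2,$$

in which $v$ runs over an orthonormal basis of $\mathbb R^d$.

*Step 2: heavily measured directions.* Split the evaluations into $S\le3K\Lambda$ consecutive blocks, each of length at most $d/\Lambda$. For block $s$, put $\Pi_s=d^{-1}\sum_{t\in s}A_t^*A_t$. By (6),

$$\|\Pi_s\|\le J/\Lambda,\qquad\sum_s\Pi_s\preceq(1+J/d)\,\mathrm{Id},\qquad\sum_s\operatorname{tr}\Pi_s\le JK .$$

For each degree $r\ge1$ and each of its $r$ slots, take the diagonal block of $\Pi_s$ in degree $r$ and trace out the other slots. Let $\Sigma_s$ be the sum of the resulting operators on $\mathbb R^d$. Then $\operatorname{tr}\Sigma_s\le J\operatorname{tr}\Pi_s$.

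Call $w=v_1\otimes\dots\otimes v_r$ a *product* if all $|v_l|\le1$. For a product, $\langle w,\Pi_sw\rangle\le\langle v_l,\Sigma_sv_l\rangle$ for every $l$.

Let $\tau=\Lambda^{-2}S^{-3}$. Starting from $V_0=\{0\}$ and $W_0=\{0\}$, define nested subspaces as follows.

- $V_s$ is spanned by $V_{s-1}$ and the eigenvectors of $\Sigma_s$ with eigenvalue above $\tau$. Let $P_s$ project onto $V_s$, and let $F_s$ project onto $\mathcal F(V_s)$.
- $W_s\subseteq\mathcal F(V_s)$ is spanned by $W_{s-1}$ and the eigenvectors of $F_s\Pi_sF_s$ with eigenvalue above $1/(\Lambda S)$. Let $Q_s$ project onto $W_s$.

Set $V_{S+1}=\mathbb R^d$. The trace bounds give $\dim V_S\le K^4d^{o(1)}$ and $\dim W_S\le K^2d^{o(1)}$.

For a product $w$, the tensor $(1-F_s)w$ telescopes into fewer than $J$ products, each with a factor in $V_s^\perp$. Therefore

$$|\Pi_s^{1/2}(1-F_s)w|^2\le J^2\tau\qquad\text{for products }w.\tag{7}$$

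Next, write $F_s-Q_{s-1}=(F_s-Q_s)+(Q_s-Q_{s-1})$. On the range of the first projection, the quadratic form of $\Pi_s$ is at most $1/(\Lambda S)$. The second projections are mutually orthogonal. Hence

$$\sum_s|\Pi_s^{1/2}(F_s-Q_{s-1})w|^2\le C|w|^2/\Lambda\qquad\text{for all }w\in\mathcal F.\tag{8}$$

*Step 3: the main term.* For $t$ in block $s$, define the predictable matrix $B_t=(1-P_{s-1})A_tQ_{s-1}$. Put

$$\Gamma^0_i=d^{-1/2}\sum_tg_{t,i}B_t .$$

We verify the hypotheses of Lemma 4 for $p_t(x)=h_{t,j}(x)-\langle x,B_t\Psi_j(x)\rangle$. The coefficient tensors have bounded norm and $n\le d^{6/5}$, so the third hypothesis holds.

We claim that

$$\sum_t\langle B_t,X\rangle^2\le C\log^2d\,|X|^2.\tag{9}$$

The quantity $\langle B_t,X\rangle$ is a difference of two terms $\langle A_t,N_{s-1}X\rangle$, with the nested projections $N_s=\mathrm{Id}\otimes Q_s$ and $N_s=P_s\otimes Q_s$. Write $N_{s-1}$ as a sum of increments over dyadic intervals, at most one of each length. The increments of a given length are mutually orthogonal. By (6), each length therefore contributes at most $J|X|^2$ to the sum of squares. There are $O(\log d)$ lengths, and the triangle inequality proves (9).

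Apply (9) to $X=x\otimes\Psi_j(x)$ and to its directional derivatives, and apply Bessel's inequality to $h_{t,j}$. This gives the first hypothesis. It also gives $\sum_t(\partial_vp_t(x))^2\le C\log^2d$ for every unit vector $v$.

Since $Q_{s-1}\Psi_j(x)$ depends only on $P_{s-1}x$,

$$(1-P_{s-1})\nabla p_t(x)=(1-P_{s-1})A_t(1-Q_{s-1})\Psi_j(x).$$

The rest of the gradient lies in $V_S$. By (7) and (8),

$$\sum_t|\nabla p_t(x)|^2\le C\dim V_S\,\log^2d+d\sum_s|\Pi_s^{1/2}(1-Q_{s-1})\Psi_j(x)|^2\le Cd/\Lambda .$$

Lemma 4, applied to every $i$ and $j$, proves (i) for $\Gamma_i^0$.

*Step 4: the Gram operator.* Let $Y_{t,i}=\sum_{u\le t}g_{u,i}B_u$ and

$$Z_{ii'}=Y_{n,i}^*Y_{n,i'}-\delta_{ii'}\sum_tB_t^*B_t .$$

This is a sum of the martingale differences

$$g_{t,i}B_t^*Y_{t-1,i'}+g_{t,i'}Y_{t-1,i}^*B_t+(g_{t,i}g_{t,i'}-\delta_{ii'})B_t^*B_t .$$

Conditional Jensen gives $\mathbb E\|B_t^*Y_{t-1,i}\|_F^2\le\mathbb E\|B_t^*Y_{n,i}\|_F^2$.

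Within a block, apply the second bound of (6) to $(1-P_{s-1})v\otimes w$, with $w$ running over an orthonormal basis of $W_{s-1}$. Summing over blocks yields

$$\Big\|\sum_tB_tB_t^*\Big\|\le JS\dim W_S\le K^3d^{o(1)} .$$

Since $\mathbb E\|Y_{n,i}\|_F^2\le Jn$, we obtain

$$\sum_{i,i'}\mathbb E\|Z_{ii'}/d\|_F^2\le m^2K^4d^{-1+o(1)}=o(1).$$

Define $Mw=(\Pi_s^{1/2}Q_{s-1}w)_{s\le S}$, so that $d^{-1}\sum_tB_t^*B_t\preceq M^*M$. With probability $1-o(1)$, for all $w_1,\dots,w_m\in\mathcal F$,

$$\Big|\sum_i\Gamma_i^0w_i\Big|^2\le\sum_i\big(|Mw_i|^2+o(1)|w_i|^2\big).\tag{10}$$

*Step 5: making the map a contraction.* The map $M$ could expand some tensors that are not products. We remove those without disturbing the triangular structure.

Write $M=M_0-M_1-M_2$, where the components of the three maps are $\Pi_s^{1/2}$, $\Pi_s^{1/2}(1-F_s)$ and $\Pi_s^{1/2}(F_s-Q_{s-1})$. Then $\|M_0\|\le1+o(1)$ and $\|M_2\|=o(1)$. For products, $|M_1w|^2\le J^2S\tau$.

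Let $\Delta_s=F_s-F_{s-1}$ for $0\le s\le S+1$, with $F_{-1}=0$. Inside the range of $\Delta_s$, let $R_s$ project onto the eigenvectors of $\Delta_sM_1^*M_1\Delta_s$ with eigenvalue at most $1/(\Lambda S)$. The projection $R=\sum_sR_s$ commutes with every $F_s$. By Cauchy–Schwarz,

$$\|M_1R\|^2\le(S+2)/(\Lambda S)=o(1).$$

For a product $w$, each $\Delta_sw$ is a difference of at most two products. Hence

$$|(1-R)w|^2\le\Lambda S\sum_s|M_1\Delta_sw|^2\le C\Lambda S^3\tau=o(1).$$

It follows that $\|MR\|\le1+o(1)$, and that $|M(1-R)w|=o(1)$ uniformly over products.

Set

$$\Gamma_i=(1-o(1))\,\Gamma^0_iR\,\mathrm{Sym},\qquad\Theta=\mathrm{Sym}\,RM^*MR\,\mathrm{Sym}.$$

By (10), the scalar factor can be chosen so that $\sum_i\Gamma_i\Gamma_i^*\preceq\mathrm{Id}$. Inequality (10) also shows that (i) is preserved. It gives (iii) as well, because $\operatorname{tr}\Theta\le\sum_s\operatorname{tr}\Pi_s$.

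Finally, let $v\in V_s$. Then $B_t^*v=0$ for $t$ after block $s$, and $B_t^*v\in W_{s-1}\subseteq\mathcal F(V_{s-1})$ for all other $t$. Both $R$ and $\mathrm{Sym}$ preserve $\mathcal F(V_{s-1})$, which proves (ii). ∎

### A.4 The Lower Bound

Let $\mathbb T$ be the set of trees with labels in $[m]$ and fewer than $J$ children at every vertex. The symmetric tensors in $\mathcal F(\ell^2(\mathbb T))$ have a natural orthonormal basis indexed by the multisets $\mu$ with $|\mu|<J$. In this basis, $\Psi(z)$ has coordinates $\kappa_\mu z^\mu$.

An isometry $\mathcal V$ induces an isometry $\mathcal F(\mathcal V)$ by acting on every tensor factor. The next two lemmas are deterministic and assume (ii) and (iii) of Lemma 5.

**Lemma 6 (Embedding into trees).** *There is a linear isometry $\mathcal V:\mathbb R^d\to\ell^2(\mathbb T)$ with finitely supported values such that $z=\mathcal Vx$ satisfies $(z_{(i,\mu)})_\mu=\mathcal F(\mathcal V)\Gamma_i^*x$ for all $i$. In particular,*

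$$\langle x,\Gamma_i\Psi(x)\rangle=\sum_\mu\kappa_\mu z_{(i,\mu)}z^\mu.\tag{11}$$

**Proof.** We define $\mathcal V$ on $V_s$ by induction on $s$. For $x\in V_s$, give the first $d$ seeds the coordinates of $(\mathrm{Id}-\sum_i\Gamma_i\Gamma_i^*)^{1/2}x$, and give the other seeds zero. Give the trees $(i,\mu)$ the coordinates of $\mathcal F(\mathcal V)\Gamma_i^*x$.

By (ii), this uses $\mathcal V$ only on $V_{s-1}$, and by induction it extends the previous definition. The squared norm of the result is

$$|x|^2-\sum_i|\Gamma_i^*x|^2+\sum_i|\Gamma_i^*x|^2=|x|^2 .$$

Equation (11) follows from $\mathcal F(\mathcal V)\Psi(x)=\Psi(\mathcal Vx)$. ∎

**Lemma 7 (Pruning).** *Fix $k$, $L\ge1$, $J$ and $\gamma>0$. There is $c>0$ such that the following holds if $K\le cm^L$ and $m\ge k$. For every assignment $I\mapsto x(I)\in E$ of designs to $k$-tuples, there are a tuple $I$ and a weighting $q\in\mathcal Q_{k,L-1}$ such that $x=x(I)$ satisfies*

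$$e^{-\theta|x|^2/2}\langle x,\Gamma_{i_a}\Psi(x)\rangle\le v_a(q)+C_\theta\gamma+o(1)\qquad(a\le k).$$

*The constant $C_\theta$ depends only on $\theta$.*

**Proof.** Let $I$ be a uniformly random $k$-tuple, and let $z=z(I)=\mathcal Vx(I)$. Write $\mathrm{lab}_r(T)$ for the set of labels of $T$ at depth less than $r$, where the root has depth zero. Put $\mathrm{lab}_r(\mu)=\bigcup_{U\in\mu}\mathrm{lab}_r(U)$. Then

$$\mathrm{lab}_{r+1}((i,\mu))=\{i\}\cup\mathrm{lab}_r(\mu),\qquad|\mathrm{lab}_r(\mu)|\le J^{r+1}.$$

*Choosing a depth.* The numbers $\mathbb E_I\sum_Tz_T^2\,|\mathrm{lab}_r(T)\cap I|$ are nondecreasing in $r$ and lie in $[0,k]$. Choose $r\le k/\gamma^2$ such that the increase from $r$ to $r+1$ is at most $\gamma^2$.

Call $T$ *settled* if $\mathrm{lab}_{r+1}(T)\cap I=\mathrm{lab}_r(T)\cap I$. Then

$$\mathbb E_I\sum_{T\text{ unsettled}}z_T^2\le\gamma^2.\tag{12}$$

*Using the budget.* Call $\mu$ *crowded* if $|\mathrm{lab}_r(\mu)\cap I|\ge L$. A fixed $\mu$ is crowded with probability at most $(J^{r+1}k/m)^L$.

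Let $N_I$ project onto the crowded coordinates, and let $\Theta'=\mathcal F(\mathcal V)\Theta\mathcal F(\mathcal V)^*$. This operator does not depend on $I$. For small enough $c$,

$$\mathbb E_I\operatorname{tr}(N_I\Theta')\le JK\,(J^{r+1}k/m)^L\le\gamma^2.\tag{13}$$

Fix a tuple $I$ for which the two random quantities in (12) and (13) sum to at most $2\gamma^2$. By (iii),

$$\|N_I\mathcal F(\mathcal V)\Gamma_i^*\|^2\le2\gamma^2+o(1).$$

The crowded terms of (11) sum to $\langle N_I\mathcal F(\mathcal V)\Gamma_i^*x,\Psi(z)\rangle$. Their total is therefore at most $C_\theta\gamma+o(1)$.

Let $z'$ agree with $z$ on settled trees and vanish elsewhere, so that $|z-z'|\le\sqrt2\,\gamma$. The sum of the uncrowded terms is a $C_\theta$-Lipschitz function of $z$ on the unit ball. Consequently,

$$\langle x,\Gamma_i\Psi(x)\rangle\le\sum_{\mu\text{ uncrowded}}\kappa_\mu\,\big|z'_{(i,\mu)}\,z'^{\mu}\big|+C_\theta\gamma+o(1).\tag{14}$$

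*Making the trees admissible.* Call $T=(i,\mu)$ *regular* if $i\in I$, $\mu$ is uncrowded, and all members of $\mu$ are settled. For $i\in I$, only regular trees contribute to (14).

Define $\pi(T)=(i,\pi(\mu))$ for regular $T$, applying $\pi$ to each member of $\mu$. Map all other trees to distinct seeds. By induction, $\pi$ is injective.

We claim that every label of $\pi(T)$ lies in $\mathrm{lab}_{r+1}(T)\cap I$. This is trivial if $T$ is not regular. If $T=(i,\mu)$ is regular, induction shows that the labels below the root of $\pi(T)$ lie in

$$\bigcup_{U\in\mu}\big(\mathrm{lab}_{r+1}(U)\cap I\big)=\mathrm{lab}_r(\mu)\cap I,$$

where the equality holds because the children are settled. This proves the claim. The last set has at most $L-1$ elements, so every $\pi(T)$ is $(L-1)$-admissible.

Set $q(\pi(T))=z_T'^2$ and rename each label $i_a$ as $a$. Then $q\in\mathcal Q_{k,L-1}$ and $\|q\|_1\le|x|^2$. By (2), the nonnegative sum in (14) for $i=i_a$ equals $e^{\theta\|q\|_1/2}v_a(q)$. Multiplying (14) by $e^{-\theta|x|^2/2}$ finishes the proof. ∎

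**Proof of Theorem 1(b).** First let $L=0$, so that $\eta<\rho$ and $n\le cd$. With probability $1-o(1)$, Bessel's inequality gives

$$\sup_{x\in E}|\hat H_1(x)|\le e^{\theta/2}\Big(\sum_tg_{t,1}^2\Big)^{1/2}\le e^{\theta/2}\sqrt{2cd}.$$

For small $c$ and $\gamma$, (5) shows that no returned design is within $\eta\sqrt d$ of $\max f_1$.

Now let $L\ge1$. Since $\eta<\eta_{L-1}$, there are $k$, $y$ and $\delta>0$ with

$$\max_a\,(y_a-v_a(q))\ge\eta+\delta\qquad\text{for all }q\in\mathcal Q_{k,L-1}.\tag{15}$$

Enlarging $y$ preserves (15), so assume that $|y|=\rho$.

Choose $\gamma$ with $(C_\theta+3)\gamma<\delta$. Then choose $J$ as in (5), $c\le1$ as in Lemma 7, and $m_0\ge\max(k,1/c)$. A budget $n\le c\,d\,m^L$ gives $K\le cm^L$ and $mK\le d^{1/5}$. Thus Lemma 1, inequality (5) and Lemma 5 all hold with probability $1-o(1)$.

Suppose that the algorithm succeeds on this event. By Lemma 1(b) and Definition 1, every tuple $I$ has a returned design $x(I)$ with

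$$f_{i_a}(x(I))/\sqrt d\ge y_a-\eta-\gamma\qquad(a\le k).$$

By (5), Lemma 5(i) and Lemma 7, some $I$ and some $q\in\mathcal Q_{k,L-1}$ satisfy

$$f_{i_a}(x(I))/\sqrt d\le v_a(q)+(C_\theta+2)\gamma+o(1)\qquad(a\le k).$$

For large $d$, these two inequalities contradict (15). ∎

### A.5 The Thresholds

**Proof of Theorem 2.** *Upper bound.* Let $\lambda\in\mathbb R_+^k$ be a unit vector. Let $q^*$ be the law of the Poisson($\theta$) Galton–Watson tree whose vertices have independent labels with probabilities $\lambda_a^2$. This tree is almost surely finite because $\theta\le1$, and

$$q^*(a,\mu)=\lambda_a^2\,\mathrm{Poi}_{\theta q^*}(\mu).$$

Let $q$ be the restriction of $q^*$ to trees with at most $L+1$ vertices, so that $q\in\mathcal Q_{k,L}$. If $\mu$ has at most $L$ vertices in total, then $\mathrm{Poi}_{\theta q}(\mu)\ge\mathrm{Poi}_{\theta q^*}(\mu)$. Therefore

$$v_a(q)\ge\sqrt\theta\,\lambda_a(1-t_L).\tag{16}$$

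The proof of Lemma 3 applies to any fixed finite family of weightings. Taking $k=1$ and $L\to\infty$ gives $\rho\ge\sqrt\theta$. Conversely, $\mathbb E(f_1(x)-f_1(x'))^2\le\theta|x-x'|^2$, so Sudakov–Fernique gives $\rho\le\sqrt\theta$. Now (16) with $\lambda=y/|y|$ yields $\eta_L\le\sqrt\theta\,t_L$.

*Lower bound.* Take $k=(L+1)^2$ and $\lambda_a=k^{-1/2}$. For a subprobability measure $q$ on trees, define the probability measure $\mathcal Gq$ by

$$(\mathcal Gq)(a,\mu)=\lambda_a^2\,\mathrm{Poi}_{\theta q}(\mu).$$

Direct summation gives

$$\big\langle\sqrt{\mathcal Gq},\sqrt{\mathcal Gq'}\big\rangle=\exp\big(-\theta\,|\sqrt q-\sqrt{q'}|^2/2\big).$$

Hence the map $\sqrt q\mapsto\sqrt{\mathcal Gq}$ is $\sqrt\theta$-Lipschitz.

Let $q\in\mathcal Q_{k,L}$, and write $\sum_a\lambda_av_a(q)=\sqrt\theta\,(1-h)$. By (2), $\langle\sqrt q,\sqrt{\mathcal Gq}\rangle=1-h$, so $|\sqrt q-\sqrt{\mathcal Gq}|^2\le2h$. Iterating,

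$$\big|\sqrt q-\sqrt{\mathcal G^{L+2}q}\big|^2\le2h\,s_L^2 .$$

Down to depth $L+1$, a tree drawn from $\mathcal G^{L+2}q$ is distributed as the labeled Galton–Watson tree. With probability $t_L$, this part contains at least $L+1$ vertices besides the root. Given its shape, any $L+1$ of these vertices have distinct labels with probability at least $1-L(L+1)/(2k)\ge1/2$.

Thus $\mathcal G^{L+2}q$ gives mass at least $t_L/2$ to trees that are not $L$-admissible, while $q$ gives them none. It follows that $h\ge t_L/(4s_L^2)$. For $y=\sqrt\theta\,\lambda$,

$$\max_a\,(y_a-v_a(q))\ge\frac{\sqrt\theta\,h}{\sqrt k}\ge\frac{\sqrt\theta\,t_L}{4(L+1)s_L^2}.$$

*The first threshold.* A $0$-admissible tree has only seeds as children. If $u\le1$ is the total weight of the trees that are not seeds, Cauchy–Schwarz gives

$$\sum_av_a(q)^2\le\theta ue^{-\theta u}\le\theta e^{-\theta}.$$

The weighting $q(a,\emptyset)=\lambda_a^2$ attains $v_a(q)=\sqrt\theta\,e^{-\theta/2}\lambda_a$. Therefore $\eta_0=\sqrt\theta\,(1-e^{-\theta/2})$, with the supremum in (3) attained at $k=1$. ∎

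**Proof of Corollary 1.** By Theorem 2, the thresholds are positive and tend to zero. Hence $\eta_L<\eta<\eta_{L-1}$ for a unique $L$, and Theorem 1 applies.

For $\theta<1$, Stirling's formula gives $t_L=\Theta(L^{-3/2}e^{-(\theta-1-\log\theta)L})$, and $s_L$ is bounded. So $\log(1/\eta_L)=(\theta-1-\log\theta)L+O(\log L)$.

For $\theta=1$, we have $t_L=\Theta(L^{-1/2})$ and $s_L=L+2$. So $cL^{-7/2}\le\eta_L\le CL^{-1/2}$. Inverting these estimates proves the corollary. ∎

**Proof of Proposition 1.** Let $\delta=(\rho/\sqrt k-\eta)/2>0$. Apply Lemma 1(b) with all $y_a=\rho/\sqrt k$. For each set of $k$ objectives, an accurate set must contain a design on which all of them are at least $\delta\sqrt d$.

By Lemma 1(b) with a larger tuple length, each design reaches this level in at most a constant number of objectives. It therefore serves only $O(1)$ of the $\binom mk$ sets. ∎
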